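# Nonsmooth Implicit Differentiation Is Complete for Lipschitz Semialgebraic Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsmooth implicit differentiation returns a conservative Jacobian whenever an invertibility condition holds. We prove an exact converse. On a bounded domain, every Lipschitz semialgebraic map is the output of a single contractive equilibrium layer whose activations belong to one explicit family of functions of three variables. The derivative can be prescribed too: every bounded semialgebraic selection of a conservative Jacobian is, at every point, what implicit differentiation returns for such a layer. Hence any semialgebraic problem with a Lipschitz solution map, however degenerate, has an exact reformulation in which invertibility holds everywhere and implicit differentiation yields true Clarke Jacobians. The results extend to subanalytic maps once analytic activations are added. They are sharp: neither activations of two variables nor any finite list of semialgebraic activations suffice.

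## 1 Introduction

**Implicit differentiation and its two failures.** Equilibrium networks [4], optimization layers and hyperparameter tuning all differentiate a map $z(x)$ defined by an equation $F(x,z)=0$. Bolte, Le, Pauwels and Silveti-Falls [8] justified this practice for nonsmooth $F$. Suppose that $z$ is locally Lipschitz and that $B$ is invertible for every $[A\ B]$ in a conservative Jacobian of $F$ at $(x,z(x))$. Then the matrices $-B^{-1}A$ form a conservative Jacobian of $z$ [8, Theorem 2].

They also exhibit two failures. Without invertibility, the computed derivative can be wrong even for a polynomial solution map. With invertibility, it can still lie outside the Clarke Jacobian.

**The function or the equation?** One may ask whether these failures belong to the solution map or only to the equation chosen to describe it. Writing $z-G(x)=0$ does not answer this, since it treats the unknown map $G$ as a primitive. The question concerns a fixed dictionary of simple Lipschitz primitives. Which functions, and which derivatives, can be reached from it under the invertibility condition? We show that, in the semialgebraic world, the only restrictions are Lipschitz continuity of the function and conservativity of the derivative.

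**Exact representations.** Relu networks compute exactly the continuous piecewise affine functions [2]. At the smooth end, the Artin–Mazur theorem [3] expresses each analytic semialgebraic germ through a polynomial system with invertible Jacobian. Neither result covers singularities such as multiple eigenvalues or degenerate conic programs. One can stratify the domain and branch over the strata, but this requires discontinuous tests, and the resulting systems may degenerate near the boundaries of the strata.

Two recent works are closest to ours. Mis, Lassas and de Hoop [20] represent bounded semialgebraic functions through homotopy ODEs, whose vector fields involve possibly singular linear systems. Liu, Ding, Osher and Yin [18] represent locally Lipschitz maps as fixed points of regular operators, which are not restricted to a dictionary. Neither theorem prescribes the computed derivative. On that side, Lewis and Tian [16] and Davis and Drusvyatskiy [12] describe semialgebraic conservative Jacobians through stratifications. Kakade and Lee [14] obtain Clarke subgradients for a class of programs by changing the differentiation algorithm. We keep the algorithm and change the program.

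**Main contributions:**

— Contractive layers over an explicit dictionary compute exactly the Lipschitz semialgebraic maps on bounded sets (Theorem 1). This is a Lipschitz counterpart of the Artin–Mazur theorem.

— Their implicit derivatives are exactly the bounded semialgebraic selections of conservative Jacobians (Theorem 2). Thus no narrower notion than conservativity can describe implicit differentiation.

— Both failures above can be removed by reformulation whenever the solution map is Lipschitz (Corollary 1). This gives a training guarantee without generic initialization (Theorem 3).

— Three inputs per activation are necessary, and so are infinitely many activations (Theorem 4).

**Definitions and Notations.** We treat two cases at once. The word *definable* means either semialgebraic throughout, or globally subanalytic throughout. On bounded sets, the second case includes networks with sigmoid, tanh or softmax nonlinearities.

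A *conservative Jacobian* [9] of a locally Lipschitz map $G$ is a locally bounded set-valued map $J_G$, with closed graph and nonempty values, that obeys the chain rule. That is, along any absolutely continuous curve $\gamma$ and for almost all $t$, we have $(G\circ\gamma)'(t)=J\dot\gamma(t)$ for all $J\in J_G(\gamma(t))$. We write $\operatorname{Jac}^c$ and $\partial^c$ for the Clarke Jacobian and subdifferential. Matrices carry the Euclidean operator norm. Appendix A lists the known results that we use.

## 2 A Converse to Conservative Implicit Differentiation

**Gates.** For a rational $r\in(0,1]$, the *power gate* is

$$
\pi_r(a,b,c)=
\begin{cases}
\min\Big\{a,\ c\Big(\dfrac{a}{\max\{a,b\}}\Big)^{r}\Big\} & \text{if } a>0 \text{ and } c>0,\\[2mm]
0&\text{otherwise.}
\end{cases}
$$

It is continuous, semialgebraic and positively homogeneous. Its partial derivatives lie in $[-1,1]$, so it is $2$-Lipschitz. In the semialgebraic case there are no other gates.

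In the subanalytic case we add *analytic gates*. Given $\Phi$ analytic near $[-1,1]^k$, let $\pi_\Phi(u,s)=s\,\Phi(\operatorname{clip}(u/s))$ for $s>0$, and $\pi_\Phi(u,s)=0$ otherwise. Here $\operatorname{clip}$ is the projection onto $[-1,1]^k$. This function is Lipschitz and positively homogeneous, and we scale $\Phi$ to make it $2$-Lipschitz.

For every gate $\pi$ we fix the differentiation rule $\pi'(u)$, the element of least norm in $\partial^c\pi(u)$. This rule is definable and invariant under positive scaling of $u$. Also $\pi'(0)=0$, since $\pi$ vanishes on a half-space.

**Layers.** A *layer* $L$ is a system

$$
z=\sigma(Wz+Ux+u_0),\qquad G_L(x)=Cz+Dx+d_0,\qquad \|W\|<\tfrac14, \tag{1}
$$

where $\sigma$ applies finitely many gates to disjoint blocks of coordinates. The right-hand side of the first equation is a $\frac12$-contraction in $z$, so the *output* $G_L$ is defined on all of $\mathbb R^n$. The *implicit derivative* of $L$ is given by the usual formula

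$$
V_L(x)=D+C(\mathrm{Id}-JW)^{-1}JU,\qquad J=\sigma'(Wz+Ux+u_0). \tag{2}
$$

**The completeness theorems.** The proofs are in Appendix B.

**Theorem 1 (Exact representation).** *Let $X\subset\mathbb R^n$ be bounded and definable. A map $G:X\to\mathbb R^m$ is the restriction of the output of a layer if and only if it is Lipschitz and definable.*

**Theorem 2 (Completeness of implicit differentiation).** *Let $\Omega\subset\mathbb R^n$ be bounded, open and definable. For $G:\Omega\to\mathbb R^m$ and $V:\Omega\to\mathbb R^{m\times n}$, the following are equivalent.*

*(i) There is a layer $L$ with $G_L(x)=G(x)$ and $V_L(x)=V(x)$ for every $x\in\Omega$.*

*(ii) $G$ is Lipschitz and definable, and $V$ is a bounded definable selection of a conservative Jacobian of $G$.*

**Idea of the proofs.** Natural formulas for a Lipschitz function often pass through non-Lipschitz quantities, such as quotients, roots or eigenvectors. We compute such a quantity $u$ only through the product $su$, where $s$ is a sufficiently small scale. We show that a Lipschitz definable function is locally of the form $g_0+su$, where $g_0$ is Lipschitz in one variable fewer and $u$ is analytic in bounded monomials. Power gates produce these monomials at scale $s$, and a weak feedback loop produces the analytic function. The local pieces are glued by a maximum. Finally, the derivative is corrected one dimension at a time by layers whose output is zero.

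**Remark 1.** (a) **(Size)** We give no bound on the number of gates or on the weights other than $W$.

(b) **(Effectivity)** If $G$ and $V$ are semialgebraic with algebraic coefficients, a layer can be found in finite time. Enumerate the finite lists of gates. For each list, the existence of suitable weights is a first-order statement, decidable by Tarski's theorem.

## 3 Degenerate implicit problems in Machine Learning

Proofs for this section and the next are in Appendix C.

**Corollary 1 (Restoring invertibility).** *Let $\Omega$ be as in Theorem 2 and let $G:\Omega\to\mathbb R^m$ be Lipschitz and definable. There are a layer with output $G$ on $\Omega$ and a constant $\kappa$ such that, for every $x\in\Omega$:*

*(a) $\|(\mathrm{Id}-JW)^{-1}\|\le2$ for all $J\in\operatorname{Jac}^c\sigma(Wz+Ux+u_0)$.*

*(b) $V_L(x)\in\operatorname{Jac}^cG(x)$, and $V_L(x)=\operatorname{Jac}G(x)$ if $G$ is differentiable at $x$.*

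*(c) If $z_0=0$ and $\|z_{k+1}-\sigma(Wz_k+Ux+u_0)\|\le\eta$ for all $k$, then*

$$\|Cz_k+Dx+d_0-G(x)\|\le\kappa\,(2^{-k}+\eta).$$

Part (c) says that $G$ has an evaluation scheme whose error is linear in the rounding error, uniformly up to and including its singularities.

**Optimization layers.** The corollary applies to the proximal operator of any proper closed convex semialgebraic function. No constraint qualification, strict complementarity or uniqueness of multipliers is involved. It even covers projections onto closed convex semialgebraic sets that have no semidefinite representation [23].

**Spectral layers.** Ordered eigenvalues of symmetric matrices and singular values are Lipschitz and semialgebraic. They are therefore computed by layers that remain uniformly invertible at multiple eigenvalues.

**Lasso type problems.** Consider $\min_\beta\frac12\|y-X\beta\|^2+\lambda\,\nu(\beta)$ for a semialgebraic norm $\nu$, such as the group Lasso or nuclear norm. The fit is $X\hat\beta=y-\lambda P_K(y/\lambda)$, where $P_K$ projects onto $K=\{u:\nu_*(X^Tu)\le1\}$ and $\nu_*$ is the dual norm. The corollary applies to $(y,\lambda)\mapsto X\hat\beta$ on bounded sets where $\lambda$ stays away from $0$, with no rank condition on $X$.

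**Which pathologies are intrinsic.** Under the invertibility condition of [8, Corollary 1], implicit functions are locally Lipschitz. So a definable solution map can be reformulated to satisfy that condition near a point exactly when it is Lipschitz near that point. This separates the two experiments of [8, Section 5]. The Lorenz-like example has a polynomial solution map, and its failure comes from the equation. The cyclic example has a discontinuous one, and no exact reformulation can restore invertibility.

## 4 Optimizing reformulated problems with gradient descent

The convergence result [8, Theorem 3] holds for almost every initialization and step size scaling. Genericity is needed there to avoid spurious derivatives and the failure of the Clarke sum rule. Prescribing the derivatives removes both difficulties.

**Theorem 3 (Convergence from every initialization).** *Let $\ell=\frac1N\sum_{i=1}^N\ell_i$, with each $\ell_i:\mathbb R^p\to\mathbb R$ locally Lipschitz and definable. Let $\Omega$ be bounded, open and definable. There are layers $L_i$ with outputs $\ell_i$ on $\Omega$ such that*

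$$\frac1N\sum_{i=1}^NV_{L_i}(w)^T\in\partial^c\ell(w)\qquad\text{for every }w\in\Omega.$$

*Consider $w_{k+1}=w_k-\alpha_kV_{L_{I_k}}(w_k)^T$, with any $w_0\in\Omega$ and independent uniform indices $I_k$. Assume the following.*

- ***Step size:*** *$\alpha_k>0$, $\sum_k\alpha_k=\infty$ and $\alpha_k=o(1/\log k)$.*
- ***Boundedness:*** *almost surely, the iterates stay in a compact subset of $\Omega$.*

*Then, almost surely, $\ell(w_k)$ converges and every accumulation point $\bar w$ satisfies $0\in\partial^c\ell(\bar w)$.*

## 5 Sharpness of the dictionary

For the lower bounds we allow arbitrary weights and keep only the invertibility condition. Let $\mathcal D$ be a family of locally Lipschitz maps. Call $G$ *regular over $\mathcal D$* if, near $0$, it has the form $Cz(x)+Dx+d_0$, where:

- $z(x)$ is a continuous solution of $z=\sigma(Wz+Ux+u_0)$;
- $\sigma$ applies finitely many members of $\mathcal D$ to disjoint blocks;
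- $\mathrm{Id}-JW$ is invertible for all $J\in\operatorname{Jac}^c\sigma(Wz(0)+u_0)$.

**Theorem 4 (Smaller dictionaries fail).**

*(a) Let $\mathcal D$ consist of all $C^1$ maps, in any number of variables, and all locally Lipschitz definable maps of at most two variables. Then $\pi_{1/2}$ is not regular over $\mathcal D$.*

*(b) Let $\mathcal D$ consist of all $C^2$ maps, the projections onto positive semidefinite cones of all sizes, and finitely many further locally Lipschitz definable maps. Then $x\mapsto|x|^{1+r}$ is not regular over $\mathcal D$ for any sufficiently small $r>0$.*

The proof is in Appendix D.

**Remark 2.** (a) **(Superpositions)** In the spirit of Hilbert's thirteenth problem [26], Theorems 1 and 4(a) show that the least number of variables needed to generate all Lipschitz semialgebraic maps by regular equations is exactly three.

(b) **(Feedback is needed)** On some subinterval, a feedforward network of power gates with one input is expressible by radicals. The real root of $z^5+z=x$ is not, since the Galois group over $\mathbb C(x)$ is $S_5$.

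## 6 Conclusion and future work

Conservative calculus was known to be a sound model of nonsmooth implicit differentiation. We have shown that it is also complete for semialgebraic and subanalytic problems. Three questions remain open: how large the layers must be, whether the gates can be taken to be proximal operators, and whether there is an analogue for functions with logarithmic or exponential singularities.

## A Lexicon

We use cell decomposition, dimension theory and piecewise smoothness of definable functions freely [13]. For $x\in\mathbb R^n$, we write $x^{(i)}$ for $x$ without its $i$-th entry, and $x'=x^{(n)}$. The letter $\kappa$ denotes positive real constants.

**(A1) Conservative calculus [8, 9].** The Clarke Jacobian of a locally Lipschitz definable map is conservative. Conservative Jacobians obey the sum and chain rules, and reduce to the Jacobian almost everywhere.

**(A2) Extension and growth.** A Lipschitz definable function extends to a Lipschitz definable function on the whole space [25, Proposition 3.1.1]. If $h$ is continuous and definable on a bounded open set $B\subset\mathbb R^k$, then $|h|\le\kappa\operatorname{dist}(\cdot,\mathbb R^k\setminus B)^{-p}$ for some integer $p\ge1$. This is Łojasiewicz's inequality [13].

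**(A3) Lipschitz cells [15, 21, 22, 25].** The only Lipschitz cell of $\mathbb R^0$ is the point. A Lipschitz cell of $\mathbb R^n$ is a graph $\{x'\in B,\ x_n=\varphi(x')\}$ or a band $\{x'\in B,\ \varphi(x')<x_n<\psi(x')\}$. Here $B$ is a Lipschitz cell and $\varphi<\psi$ are Lipschitz and definable.

Every bounded definable set is a finite disjoint union of Lipschitz cells, each taken in its own orthonormal coordinates. A definable $C^1$ function with bounded gradient on a bounded open set is Lipschitz on each piece of some finite definable partition. After a permutation of coordinates, a $k$-dimensional Lipschitz cell is a Lipschitz graph over an open subset of $\mathbb R^k$.

**(A4) Coordinate graphs.** A bounded definable set with empty interior is covered by finitely many graphs $\{x_j=\varphi(x^{(j)})\}$, with $\varphi:\mathbb R^{n-1}\to\mathbb R$ Lipschitz and definable.

Indeed, by (A2) and (A3) it suffices to cover a rotated Lipschitz graph over an open ball. Split its $C^1$ part according to the largest coordinate of the normal vector. Up to a set of dimension less than $n-1$, cell decomposition gives finitely many coordinate graphs with bounded gradient. Subdivide them by (A3) and extend them by (A2). The extended graphs are closed and cover a dense subset, so they cover everything.

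**(A5) Preparation theorem.** For a definable $f:\mathbb R^n\to\mathbb R$, there is a finite partition into definable cells such that, on each open cell,

$$
f(x)=a(x')\,|x_n-\theta(x')|^{r}\ \Upsilon\big(a_1(x')|x_n-\theta(x')|^{r_1},\dots,a_k(x')|x_n-\theta(x')|^{r_k}\big). \tag{3}
$$

The *center* $\theta$ and the coefficients $a,a_l$ are definable, and the exponents are rational. The argument of $\Upsilon$ has bounded range, and $\Upsilon$ is analytic and nowhere zero near the closure of that range. The subanalytic case is due to [21, 17]. The semialgebraic case is [19], applied to the Weierstrass system of algebraic power series.

**(A6) Artin–Mazur theorem** ([3], [6, §8.4], [1]). A *Nash* function is an analytic function satisfying a nontrivial polynomial equation. On an open cube it is semialgebraic. If $\Phi$ is Nash near $0\in\mathbb R^k$, there is a polynomial map $P:\mathbb R^k\times\mathbb R^l\to\mathbb R^l$ with $P(0,0)=0$ and $\partial_wP(0,0)$ invertible, such that the local solution of $P(t,w(t))=0$ satisfies $w_1=\Phi-\Phi(0)$.

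## B Results from Section 2

The output of a layer is definable, and it is Lipschitz because the contraction is uniform. For $J$ in the product of the Clarke subdifferentials of the gates, we have $\|JW\|<\frac12$. By (A1) and [8, Theorem 2], $V_L$ is a bounded definable selection of a conservative Jacobian of $G_L$.

This proves the "only if" part of Theorem 1 and (i)$\Rightarrow$(ii) in Theorem 2. It also shows that

$$V_L=\operatorname{Jac}G_L\quad\text{outside a definable set with empty interior.}\tag{4}$$

Let $\mathcal E$ denote the class of outputs of layers, in all dimensions.

### B.1 Operations on layers

**Lemma 1.** *(a) Affine maps, concatenations of layers and compositions of layers are realized by layers. Their implicit derivatives follow the formal chain rule at every point.*

*(b) Let $F(u,w)$ belong to $\mathcal E$. For every matrix $E$ of sufficiently small norm, the equation $w=v+EF(u,w)$ has a unique solution $w(u,v)$, and this solution belongs to $\mathcal E$.*

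**Proof.** (a) Affine maps need no gate, and concatenation uses a block diagonal $W$. To feed a first layer into a second, replace the state $z_2$ by $\tilde z_2=\varepsilon z_2$. By homogeneity,

$$\tilde z_2=\sigma_2\big(W_2\tilde z_2+\varepsilon U_2(C_1z_1+D_1x+d_{0,1})+\varepsilon u_{0,2}\big).$$

The joint matrix has norm at most $\max_i\|W_i\|+\varepsilon\|U_2C_1\|$, which is less than $\frac14$ for small $\varepsilon>0$. The scaling does not change $\sigma_2'$. The matrix $(\mathrm{Id}-JW)^{-1}JU$ is the unique solution $Z$ of $Z=J(WZ+U)$. Solving this system block by block gives the chain rule.

(b) Write $F=Cz+D_1u+D_2w+d_0$, with $z=\sigma(Wz+U_1u+U_2w+u_0)$. For small $E$, the equation for $w$ is equivalent to

$$w=(\mathrm{Id}-ED_2)^{-1}\big(v+E(Cz+D_1u+d_0)\big).$$

Substitution gives a system of the form (1) with matrix $W+U_2(\mathrm{Id}-ED_2)^{-1}EC$. Its norm is less than $\frac14$ for small $E$. $\square$

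We realize $\operatorname{relu}(t)$ as $\pi_1(t,0,2t)$, whose implicit derivative is $\mathbf 1_{t>0}$. In particular, $\mathcal E$ is stable under maxima. It also contains

$$\operatorname{mul}(a,c,s)=\sum_{i,j\in\{-1,1\}}ij\,\pi_1(ia,s,jc),$$

which equals $ac/s$ when $s>0$ and $|a|,|c|\le s$.

**Lemma 2 (Analytic functions at any scale).** *Let $\Phi$ be analytic near $0\in\mathbb R^k$, and Nash in the semialgebraic case. There are $F\in\mathcal E$ and $\delta>0$ such that $F(st,s)=s\Phi(t)$ whenever $s>0$ and $\|t\|_\infty\le\delta$.*

**Proof.** In the subanalytic case, use the analytic gate of a multiple of $\Phi(\delta\,\cdot)$.

In the semialgebraic case, take $P$ from (A6), normalized so that $\partial_wP(0,0)=\mathrm{Id}$. The equation $P=0$ reads

$$w=At+\sum_{j=2}^dQ_j(t,w),$$

with $Q_j$ homogeneous of degree $j$. Let $\mathbf m(t,w)$ list all monomials of degrees $2$ to $d$. Iterating $\operatorname{mul}$ gives $F_0\in\mathcal E$ with $F_0(st,s,sw)=s\,\mathbf m(t,w)$ for $s>0$ and $\|(t,w)\|_\infty\le1$.

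Define the matrix $E_\varepsilon$ by $E_\varepsilon\mathbf m=\sum_j\varepsilon^{j-1}Q_j$, so that $E_\varepsilon=O(\varepsilon)$. Fix $\varepsilon>0$ small enough for Lemma 1(b). Then the unique solution $Y(T,s)$ of

$$Y=AT+E_\varepsilon F_0(T,s,Y)$$

belongs to $\mathcal E$. If $\|(t,w(t))\|_\infty\le\varepsilon$ and $T=st/\varepsilon$, the vector $sw(t)/\varepsilon$ solves this equation. Hence $s\Phi(t)=s\Phi(0)+\varepsilon Y_1(st/\varepsilon,s)$ for small $t$. $\square$

### B.2 Germs and monomials

We localize along an ultrafilter, which fixes the outcome of every comparison between definable quantities.

Let $\mathfrak u$ be an ultrafilter of definable subsets of a Euclidean space. A property holds *eventually* if it holds on a member of $\mathfrak u$. A *germ* is a real definable function modulo eventual equality. Germs form an ordered field containing $\mathbb R$. We write $u\lesssim v$ if $|u|\le\kappa|v|$ for a real $\kappa$. A germ $u\lesssim1$ is *bounded*, and it has a real limit $\lim u$ along $\mathfrak u$.

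For an $n$-tuple $y$ of germs, set

$$\mathcal R_y=\{f(y): f:\mathbb R^n\to\mathbb R\text{ definable}\},\qquad\mathcal E_y=\{F(y):F\in\mathcal E\text{ real-valued}\}.$$

Call $y$ *generic* if it does not eventually lie in a definable set with empty interior. In that case $y$ maps every member of $\mathfrak u$ onto a set with nonempty interior. Moreover, for $g=f(y)$, the germ $\partial g/\partial y_j=(\partial_jf)(y)$ is well defined and independent of the choice of $f$. Subtuples of a generic tuple are generic. So is every $n$-tuple $\tilde y$ with $\mathcal R_{\tilde y}=\mathcal R_y$, because definable maps do not increase dimension.

A *frame* is a bounded generic tuple $y$ with positive entries. Its *monomials* are the germs $y^\alpha$ with $\alpha\in\mathbb Q^n$. Let $\mathcal A_y$ be the ring of those $u\in\mathcal R_y$ that eventually equal $\Phi(M_1,\dots,M_k)$, where the $M_i$ are bounded monomials and $\Phi$ is analytic near $\lim M$.

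A germ is *prepared in $y$* if it is zero or equals $y^\alpha u$, with $u\in\mathcal A_y$ and $\lim u\ne0$. Prepared germs are stable under products, quotients and rational powers of absolute values. Bounded prepared germs belong to $\mathcal A_y$. Finally,

$$u,v\text{ prepared and }|u|+|v|\lesssim u+v\quad\Longrightarrow\quad u+v\text{ prepared}.\tag{5}$$

Indeed, if $|v|\le|u|$ and $u\neq 0$, then $1+v/u$ belongs to $\mathcal A_y$ and has a nonzero limit.

The next lemma is a form of the Perron transformations used in local uniformization [27].

**Lemma 3 (Charts).** *Given finitely many elements of $\mathcal A_y$, there are bounded monomials $m_1,\dots,m_n$, whose exponents form a basis of $\mathbb Q^n$, with the following property. Setting $\bar m_i=\lim m_i$ and $t_i=m_i-\bar m_i$, each given element equals $\Phi(t)$ for some $\Phi$ analytic near $0$. In the semialgebraic case, $\Phi$ is Nash.*

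**Proof.** Let $\Lambda_0=\{\alpha:1\lesssim y^\alpha\lesssim1\}$. The space $\mathbb Q^n/\Lambda_0$ is totally ordered by declaring $\alpha$ positive when $\lim y^\alpha=0$. Take the nonzero classes of the bounded monomials that occur in the given elements. Add further positive classes to obtain a finite spanning family $(\gamma_i)$.

If this family is dependent, there is a relation $\sum_Ia_i\gamma_i=\sum_Jb_j\gamma_j=S$, with positive coefficients and disjoint nonempty $I,J$. The partial sums of the two sides cut $[0,S]$ into at most $|I|+|J|-1$ intervals. Replace the $\gamma_i$, $i\in I\cup J$, by the lengths of these intervals. The new family is smaller, and the cone it generates contains the old family.

Repeating this and rescaling, we obtain a positive basis in which the original classes have nonnegative integer coordinates. Lift it to monomials $m_1,\dots,m_q$, and complete these using a basis of $\Lambda_0$. Each original monomial is then a product of nonnegative integer powers of $m_1,\dots,m_q$ and rational powers of $m_{q+1},\dots,m_n$. The latter have positive limits, so this product is analytic in $t$.

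In the semialgebraic case, $u=\Phi(t)$ belongs to $\mathcal R_y=\mathcal R_t$, so $\Pi(t,u)=0$ for a nonzero polynomial $\Pi$. Since $t$ is generic, the analytic function $\Pi(T,\Phi(T))$ vanishes on a nonempty open set. It therefore vanishes identically. $\square$

**Lemma 4 (Computing at the smallest scale).** *Let $y$ be a frame with $y_1\ge\dots\ge y_n$. Then $y_nu\in\mathcal E_y$ for every $u\in\mathcal A_y$.*

**Proof.** Let $a,b,c\in\mathcal E_y$ be positive, with $a\lesssim b$, and let $r$ be rational. We have $c(a/b)^r\in\mathcal E_y$ in each of the following situations:

- (R1) $0<r\le1$ and $c(a/b)^r\lesssim a$;
- (R2) $r\ge0$ and $c\lesssim a$.

For (R1), note that $c(a/b)^r=\kappa^r\pi_r(\kappa a,\kappa^2b,c)$ for large $\kappa$. For (R2) with $r>0$, apply (R1) $k$ times with exponent $r/k\le1$.

Set $y_0=1$. We show by induction on $j$ that $y_jM\in\mathcal E_y$ for every bounded monomial $M$ in $y_1,\dots,y_j$. The case $j=0$ is trivial. For $j\ge1$, put $b=y_{j-1}$ and $s=y_j$, so that $s\lesssim b$. Write $M=P\,(s/b)^\beta$, where $P$ is a monomial in $y_1,\dots,y_{j-1}$. By induction, $bP^\gamma\in\mathcal E_y$ whenever $P^\gamma$ is bounded. If $\beta\le0$, then $P=M(s/b)^{-\beta}$ is bounded. There are four cases.

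1. *$\beta>0$ and $P$ is unbounded.* Then $a=bP^{-1/\beta}\in\mathcal E_y$ and $M=(s/a)^\beta$, so $s\lesssim a$. Apply (R2) to $sM=s(s/a)^\beta$.
2. *$\beta\ge0$ and $P$ is bounded.* By (R2), $a=s(s/b)^\beta\in\mathcal E_y$. Apply (R1) to $sM=(bP)(a/b)\lesssim a$.
3. *$-1<\beta<0$.* Apply (R1) to $sM=(bP)(s/b)^{1+\beta}\lesssim s$.
4. *$\beta\le-1$.* Then $a=bP^{1/|\beta|}\in\mathcal E_y$ and $M=(a/s)^{|\beta|}$, so $a\lesssim s$. Apply (R2) to $sM=a(a/s)^{|\beta|-1}$.

Now write $u=\Phi(t)$ by Lemma 3. Each $y_nt_i=y_nm_i-\bar m_iy_n$ belongs to $\mathcal E_y$. Lemma 2 gives $y_nu=F(y_nt,y_n)\in\mathcal E_y$. $\square$

**Lemma 5 (Removing the smallest variable).** *Let $y$ be a frame with $y_n=\min_jy_j$. Suppose that $g$ and all $\partial g/\partial y_j$ belong to $\mathcal A_y$. Then $g=g_0+y_nu$, where $u\in\mathcal A_y$ and $g_0\in\mathcal R_{y'}$ is bounded with bounded partial derivatives.*

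**Proof.** By Lemma 3, write $g=\Gamma(t)$, $\partial g/\partial y_j=\Psi_j(t)$ and $y_n=H(t)$. Choose $\delta>0$ such that these power series converge absolutely for $\|T\|_\infty\le3\delta$, and such that $3\delta<\bar m_i$ whenever $\bar m_i>0$. Let $e_i$ be the exponent of $y_n$ in $m_i$.

View $t$ as a function $t(Y)$ on the positive orthant. The open set $Q=\{Y:\|t(Y)\|_\infty<2\delta\}$ is convex in logarithmic coordinates, hence connected. The function $\hat g=\Gamma\circ t$ is definable and analytic on $Q$. The identities

$$\partial_j\hat g(Y)=\Psi_j(t(Y)),\qquad Y_n=H(t(Y))\tag{6}$$

hold at the generic tuple $y$. They therefore hold on a nonempty open set, and so on all of $Q$. In particular, $\hat g$ and $\nabla\hat g$ are bounded on $Q$.

*Definition of $g_0$.* The set $\{\lambda>0:\|t(y',\lambda)\|_\infty\le\delta\}$ is eventually an interval containing $y_n$. Its left endpoint $\mu$ is the maximum of $0$ and finitely many positive multiples of monomials in $y'$. As a germ, $\mu$ is therefore zero or equal to some $\kappa(y')^\alpha$.

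If $\mu>0$, set $g_0=\hat g(y',\mu)$. Since $\mu\le y_n\le y_j$, each $\partial\mu/\partial y_j=\alpha_j\mu/y_j$ is bounded. Hence $g_0$ and its derivatives are bounded.

If $\mu=0$, then all $e_i\ge0$, and $e_i=0$ whenever $\bar m_i>0$. So $t(\cdot,\lambda)$ converges locally in $C^1$ as $\lambda\downarrow0$. Set $g_0=\lim_{\lambda\downarrow0}\hat g(y',\lambda)$. It inherits the bounds on $\hat g$ and $\nabla\hat g$.

In both situations,

$$u:=\frac{g-g_0}{y_n}=\frac1{y_n}\int_\mu^{y_n}\Psi_n(t(y',\lambda))\,d\lambda$$

belongs to $\mathcal R_y$. It remains to show that $u$ is analytic in bounded monomials. Put $\rho=\mu/y_n$, which is a multiple of a bounded monomial.

*Case 1: $e_i\ne0$ and $\bar m_i>0$ for some $i$.* Both $m_i$ and $\rho^{e_i}m_i$ lie in $[\bar m_i-\delta,\bar m_i+\delta]$, so $\lim\rho>0$. We have

$$u=\int_\rho^1\Psi_n\big((\lambda^{e_l}m_l-\bar m_l)_{l\le n}\big)\,d\lambda .$$

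At the limit point $(\lim\rho,\bar m)$, the argument of $\Psi_n$ stays in the closed cube of radius $\delta$. So the integral is an analytic function of $(\rho,m)$ near that point.

*Case 2: $e_i=0$ whenever $\bar m_i>0$.* Then $Y_n\partial_nt^k=\langle e,k\rangle t^k$ for all $k\in\mathbb N^n$. Call $\langle e,k\rangle$ the *weight* of $T^k$, and let $\vartheta=\sum_ie_iT_i\partial_{T_i}$. By (6), we have the identities of power series

$$\vartheta H=H,\qquad\vartheta\Gamma=H\Psi_n.$$

Thus the nonzero series $H$ has only terms of weight $1$, while $H\Psi_n$ has no term of weight $0$. It follows that $\Psi_n=\sum\psi_kT^k$ has no term of weight $-1$. Define

$$\Theta(T)=\sum_{k:\,\psi_k\ne0}\frac{\psi_k}{1+\langle e,k\rangle}\,T^k .$$

The denominators are nonzero multiples of a fixed rational number, so $\Theta$ converges absolutely on the same cube. Moreover, $\partial_n\big(Y_n\Theta(t(Y))\big)=\Psi_n(t(Y))$. Therefore

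$$u=\Theta(t)-\rho\,\Theta(t(y',\mu)),$$

where the last term is absent if $\mu=0$. For $\mu>0$, each $m_i(y',\mu)$ is a multiple of a bounded monomial, and $\|\lim t(y',\mu)\|_\infty\le\delta$. Hence $u\in\mathcal A_y$. $\square$

### B.3 The local representation

**Proposition 1.** *Let $x$ be a bounded generic $n$-tuple. If $g\in\mathcal R_x$ and all $\partial g/\partial x_i$ are bounded, then $g\in\mathcal E_x$.*

The proof is by induction on $n$, using the next lemma. Replacing the centers of (3) by Lipschitz functions is a familiar device in Lipschitz geometry [21, 25]. Here we also need the resulting coordinates to be computed by layers.

**Lemma 6 (Computable frames).** *Assume Proposition 1 for tuples of length less than $n$. Let $x$ be a bounded generic $n$-tuple and let $\mathcal F\subset\mathcal R_x$ be finite. There is a frame $y\in(\mathcal E_x)^n$ such that $\mathcal R_y=\mathcal R_x$, all $\partial x_i/\partial y_j$ belong to $\mathcal A_y$, and all members of $\mathcal F$ are prepared in $y$.*

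**Proof.** We use induction on $n$, the case $n=0$ being trivial. We may assume $0\notin\mathcal F$.

*Choice of the last coordinate.* Apply (A5) to each $f\in\mathcal F$ in each of the $n$ coordinate directions. Being generic, $x$ eventually lies in an open cell of each partition. We obtain centers $\theta_{i,f}$, which we extend by zero to $\mathbb R^{n-1}$.

Let $Z$ be the union of the origin and all the graphs $\{X_i=\theta_{i,f}(X^{(i)})\}$. Since $x$ is bounded, only a bounded part of $Z$ matters for $\operatorname{dist}(x,Z)$. Cover that part by Lipschitz coordinate graphs, using (A4). One of them is eventually at distance at most $\operatorname{dist}(x,Z)$ from $x$. After permuting coordinates, it is $\{X_n=\varphi(X')\}$. Then

$$y_n:=|x_n-\varphi(x')|\ \lesssim\ \operatorname{dist}(x,Z)\ \le\ |x_n-\theta_{n,f}(x')|\qquad\text{for all }f\in\mathcal F.\tag{7}$$

The germ $y_n$ is bounded, and it is positive by genericity. Proposition 1 for $x'$ gives $\varphi(x')\in\mathcal E_{x'}$, so $y_n\in\mathcal E_x$.

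*The other coordinates.* Apply the induction hypothesis to $x'$ and the following germs:

- the derivatives $(\partial_i\varphi)(x')$;
- the differences $\varphi(x')-\theta_{n,f}(x')$;
- the coefficients $a(x')$ and $a_l(x')$ in the expressions (3) for the direction $n$.

This gives a frame $y'$. Set $y=(y',y_n)$. Since $x_n=\varphi(x')\pm y_n$, we have $\mathcal R_y=\mathcal R_x$, so $y$ is a frame. The germs $(\partial_i\varphi)(x')$ are bounded and prepared, hence lie in $\mathcal A_y$. The chain rule then gives $\partial x_i/\partial y_j\in\mathcal A_y$.

*Preparation of $f$.* Write

$$x_n-\theta_{n,f}(x')=\pm y_n+\big(\varphi(x')-\theta_{n,f}(x')\big).$$

By (7) and (5), this germ is prepared. So the arguments of $\Upsilon$ in (3) are prepared and bounded, and they belong to $\mathcal A_y$. The last factor of (3) is therefore an element of $\mathcal A_y$ with a nonzero limit. Hence $f$ is prepared. $\square$

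**Proof of Proposition 1.** For $n=0$, $g$ is a constant. For $n\ge1$, apply Lemma 6 to $g$ and its derivatives $\partial g/\partial x_i$. These germs are bounded and prepared, so they lie in $\mathcal A_y$. By the chain rule, so do the $\partial g/\partial y_j$.

Reorder $y$ decreasingly, and write $g=g_0+y_nu$ by Lemma 5. The induction hypothesis gives $g_0\in\mathcal E_{y'}$, and Lemma 4 gives $y_nu\in\mathcal E_y$. Thus $g\in\mathcal E_y\subset\mathcal E_x$. $\square$

### B.4 Proof of Theorem 1

It suffices to treat a real-valued function $g$, extended to $\mathbb R^n$ by (A2). We use induction on $n$, the case $n=0$ being trivial. Call a definable set $S\subset X$ *good* if $g$ agrees on $S$ with a member of $\mathcal E$.

*A finite cover by good sets.* On a graph from (A4), $g$ is a Lipschitz definable function of $n-1$ coordinates. By induction, every definable subset of $X$ with empty interior is a finite union of good sets.

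Suppose that $X$ is not such a union. Then there is an ultrafilter $\mathfrak u$ containing $X$ and the complement of every good set. The tuple $x$ of coordinate germs is bounded, and it is generic by the previous paragraph. Proposition 1 shows that $\mathfrak u$ contains a good set, a contradiction.

*Gluing.* By (A3), $X$ is a finite union of good Lipschitz cells $S$. Choose $F_S\in\mathcal E$ equal to $g$ on $S$. In its own coordinates, $S$ has a base $B$ and boundary functions $\varphi,\psi$, with $\varphi=\psi$ for a graph. Extend these by (A2), and set

$$d_S(x)=\operatorname{dist}(x',B)+\operatorname{relu}(\varphi(x')-x_n)+\operatorname{relu}(x_n-\psi(x')).$$

By induction, $d_S$ agrees on $X$ with a member of $\mathcal E$. It vanishes on $S$.

We also have $\operatorname{dist}(x,S)\le\kappa d_S(x)$. To see this, take $b\in\operatorname{cl}B$ nearest to $x'$, and project $x_n$ onto $[\varphi(b),\psi(b)]$. The resulting point lies in $\operatorname{cl}S$. It is within $\kappa d_S(x)$ of $x$ because $\varphi$ and $\psi$ are Lipschitz.

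The function $F_S-g$ is Lipschitz and vanishes on $S$. So, for large $\kappa$, we have $F_S-\kappa d_S\le g$, with equality on $S$. Therefore

$$g=\max_S\,(F_S-\kappa d_S)\quad\text{on }X,$$

and Lemma 1 concludes the proof. $\square$

### B.5 Proof of Theorem 2

We first show how to multiply an implicit derivative by a bounded, possibly discontinuous, coefficient. We use the convention $\dim\emptyset=-1$.

**Lemma 7.** *Let $B\subset\mathbb R^k$ be bounded, open and definable, and let $c:B\to\mathbb R$ be bounded and definable. There is a layer $\Lambda$ on $\mathbb R^k\times\mathbb R$ such that, for all $\xi\in\mathbb R^k$,*

$$G_\Lambda(\xi,0)=0,\qquad V_\Lambda(\xi,0)=(0,\tilde c(\xi)),$$

*where $\tilde c=c$ on $B$ outside a definable set of dimension less than $k$.*

**Proof.** For $k=0$, take $w\mapsto cw$. Otherwise, remove a set of dimension less than $k$ from $B$, keeping $B$ open, so that $c$ is $C^1$. Let $\Delta=\operatorname{dist}(\cdot,\mathbb R^k\setminus B)$. By (A2), $\|\nabla c\|\le\kappa\Delta^{-p}$. The function

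$$f(\xi,w)=c(\xi)\min\{\operatorname{relu}(w),\Delta(\xi)^p\},$$

extended by zero for $\xi\notin B$, is continuous and definable, with bounded gradient almost everywhere. It is therefore Lipschitz.

Theorem 1 gives a layer $F$ with output $f$ on the open set $\{\xi\in B,\ 0<w<\Delta(\xi)^p\}$. By (4), the last entry of $V_F$ equals $c(\xi)$ on this set, outside a definable set $Z$ of dimension at most $k$.

The fibers of $Z$ are finite for all $\xi$ outside a set of dimension less than $k$. Hence there are a dense open definable set $B_1\subset B$ and a continuous definable function $0<\delta\le\Delta^p$ on $B_1$, such that $\{\xi\}\times(0,\delta(\xi))$ avoids $Z$. By (A2), some function $\omega=\varepsilon\operatorname{dist}(\cdot,\mathbb R^k\setminus B_1)^{q}$, with $q\geq 1$ an integer, satisfies $0<\omega<\delta$ on $B_1$. Represent $\omega$ on $B$ by a layer, and set

$$\Lambda(\xi,w)=F(\xi,\omega(\xi)+w)-F(\xi,\omega(\xi)).$$

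At $w=0$, the two copies of $F$ receive the same input. Their outputs cancel, and so do their implicit derivatives in $\xi$. For $\xi\in B_1$, the remaining entry is $c(\xi)$. $\square$

**Proof of (ii)$\Rightarrow$(i).** We may assume $m=1$. Let $L$ be any layer with output $G$ on $\Omega$; one exists by Theorem 1. The bounded definable field $R=V-V_L$ satisfies $R(\gamma)\dot\gamma=0$ almost everywhere along each absolutely continuous curve in $\Omega$.

Suppose that $S=\{x\in\Omega:R(x)\ne0\}$ has dimension $k\ge0$. We add layers with zero output so as to lower this dimension. Finitely many repetitions then prove the theorem.

*The form of the error.* By (A3), up to a set of dimension less than $k$, $S$ is a finite disjoint union of graphs

$$M=\{(\xi,\varphi(\xi)):\xi\in B\},$$

each in its own orthonormal coordinates $x=(\xi,\eta)$. Here $B\subset\mathbb R^k$ is open, $\varphi$ is Lipschitz and $C^1$, and $R$ is continuous on $M$. Testing with $C^1$ curves in $M$ shows that $R$ vanishes on the tangent spaces of $M$, as in [9, 16]. Thus $k<n$, and on $M$,

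$$R=\sum_{j=1}^{n-k}c_j(\xi)\,\big(d\eta_j-d\varphi_j(\xi)\big).$$

The coefficient $c_j$ is the $\eta_j$-component of $R$, so it is bounded and definable.

*A derivative supported on $\operatorname{cl}M$.* Represent $\varphi_j$ on $B$ by a layer, and form the layer $h_j=\eta_j-\varphi_j(\xi)$. It vanishes on $M$. By (4) in $\mathbb R^k$, we have $V_{h_j}=d\eta_j-d\varphi_j$ on $M$ outside a set of dimension less than $k$.

Let $\tau$ be a layer with output $\kappa\operatorname{dist}(\cdot,M)$ on $\Omega$. Take $\kappa$ so large that $|h_j|<\tau$ on $\Omega\setminus\operatorname{cl}M$. We use a well-known program for the zero function [14, 10]:

$$\operatorname{zero}(t)=t-\operatorname{relu}(t)+\operatorname{relu}(-t).$$

Its implicit derivative is $\mathbf 1_{t=0}$. The layer

$$\chi_j=\operatorname{zero}(\tau+h_j)-\operatorname{zero}(\tau)$$

has output zero. Its implicit derivative equals $V_{h_j}$ on $M$ and vanishes on $\Omega\setminus\operatorname{cl}M$.

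*The correction.* Let $\Lambda_j$ be given by Lemma 7 for $c_j$, and set $K_M=\sum_j\Lambda_j(\xi,\chi_j)$. This layer has output zero, and its implicit derivative is $\sum_j\tilde c_j(\xi)V_{\chi_j}$. That derivative vanishes on $\Omega\setminus\operatorname{cl}M$, and it equals $R$ on $M$ outside a set of dimension less than $k$.

Since $\dim(\operatorname{cl}M\setminus M)<k$, the implicit derivative of $L+\sum_MK_M$ equals $V$ on $\Omega$ outside a set of dimension less than $k$. Its output is still $G$. $\square$

## C Results from Sections 3 and 4

**Proof of Corollary 1.** Let $V(x)=\operatorname{Jac}G(x)$ where $G$ is differentiable. Elsewhere, let $V(x)$ be the element of $\operatorname{Jac}^cG(x)$ of least Frobenius norm. This is a bounded definable selection of the Clarke Jacobian, so (A1) and Theorem 2 give (b).

Part (a) follows from $\|JW\|<\frac12$. For (c), iterate the inequality $\|z_{k+1}-z(x)\|\le\frac12\|z_k-z(x)\|+\eta$, and use that $z(x)$ is bounded on $\Omega$. $\square$

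**Proof of Theorem 3.** Let $u$ and $u_i$ be the least-norm selections of $\partial^c\ell$ and $\partial^c\ell_i$. Set

$$v_i=u_i+u-\frac1N\sum_ju_j.$$

This is a definable selection of $\partial^c\ell_i+\partial^c\ell-\frac1N\sum_j\partial^c\ell_j$, which is conservative for $\ell_i$ by (A1). It is bounded on $\Omega$. Theorem 2 gives layers with outputs $\ell_i$ and $V_{L_i}^T=v_i$. The mean of the $v_i$ is $u\in\partial^c\ell$.

The iteration is therefore a stochastic approximation of $\dot w\in-\partial^c\ell(w)$ with bounded martingale difference noise. We conclude as in [8]. Under the step size and boundedness assumptions, the limit set is almost surely internally chain transitive [5, Theorem 3.6]. By conservativity, $\ell$ is a Lyapunov function for its Clarke critical set. It has finitely many critical values [7]. By [5, Proposition 3.27], the limit set consists of critical points and $\ell$ is constant on it. $\square$

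## D Results from Section 5

Consider a regular representation. Put $H(z,x)=z-\sigma(Wz+Ux+u_0)$ and $\bar u=Wz(0)+u_0$.

By the mean value theorem [11, Proposition 2.6.5], $H(z,x)-H(\tilde z,x)=(\mathrm{Id}-JW)(z-\tilde z)$, where $J$ is a convex combination of Clarke Jacobians of $\sigma$ along a segment. Near $(z(0),0)$, such a $J$ is close to the compact convex set $\operatorname{Jac}^c\sigma(\bar u)$. Hence, locally,

$$\|z-\tilde z\|\le\kappa\,\|H(z,x)-H(\tilde z,x)\|.\tag{8}$$

In particular, $z(x)$ is Lipschitz near $0$. In both parts of the theorem, $\sigma$ has directional derivatives $d\sigma(\bar u;\cdot)$, and its difference quotients converge to them locally uniformly.

### D.1 Proof of Theorem 4(a)

Suppose that $G=\pi_{1/2}$. We rescale twice, passing to subsequences by the Arzelà–Ascoli theorem.

*First rescaling.* Let $z^0$ be a limit of $x\mapsto(z(\varepsilon x)-z(0))/\varepsilon$ as $\varepsilon\downarrow 0$, and let $\sigma^0=d\sigma(\bar u;\cdot)$. Since $\pi_{1/2}$ is homogeneous, we have on all of $\mathbb R^3$

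$$z^0(x)=\sigma^0(Wz^0(x)+Ux),\qquad\pi_{1/2}(x)=Cz^0(x)+Dx.$$

Inequality (8) holds globally for this system. Each component of $\sigma^0$ is either linear, or a positively homogeneous Lipschitz definable function of at most two variables.

*Second rescaling.* Let $x_t=(0,1,t)$, $e_1=(1,0,0)$ and $q_t=(Wz^0(x_t)+Ux_t)/t^2$. Along a sequence $t\downarrow0$, take the locally uniform limits

$$\zeta(\lambda)=\lim\frac{z^0(x_t+t^2\lambda e_1)-z^0(x_t)}{t^2},\qquad\bar\sigma(h)=\lim\big(\sigma^0(q_t+h)-\sigma^0(q_t)\big).$$

We have $\pi_{1/2}(x_t)=0$. For $\lambda\ge1$ and small $t$, we also have $\pi_{1/2}(t^2\lambda,1,t)=t^2\sqrt\lambda$. Therefore, for $\lambda\geq 1$,

$$\zeta(\lambda)=\bar\sigma(W\zeta(\lambda)+\lambda Ue_1),\qquad C\zeta(\lambda)+\lambda De_1=\sqrt\lambda.\tag{9}$$

Inequality (8) again holds globally for this system.

*The map $\bar\sigma$ is within bounded distance of a positively homogeneous map.* It suffices to consider a component $f$ of $\sigma^0$ with two variables. We still write $q_t$ for the corresponding block.

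If a subsequence of $q_t$ converges to some $q$, the limit function is $f(q+\cdot)-f(q)$. It is within bounded distance of $f$.

Otherwise, after a rotation and along a subsequence, $\|q_t\|\to\infty$ and $q_t/\|q_t\|\to(1,0)$. For $a>0$, write $f(a,b)=a\phi(b/a)$. Then $\nabla f=(\phi(s)-s\phi'(s),\phi'(s))$ with $s=b/a$. The bounded definable function $\phi'$ has one-sided limits $c_\pm$ at $0$. Set

$$f^*(a,b)=\phi(0)\,a+c_+\operatorname{relu}(b)-c_-\operatorname{relu}(-b).$$

On balls of fixed radius around $q_t$, the Lipschitz constant of $f-f^*$ tends to zero. So $f$ may be replaced by $f^*$ in the limit. If the second coordinate of $q_t$ is unbounded, the limit is linear. If it is bounded, the limit is within bounded distance of $f^*$. This proves the claim.

*Conclusion.* By the claim, $\bar\sigma(2h)-2\bar\sigma(h)$ is bounded. So $2\zeta(\lambda)$ solves the first equation of (9) at parameter $2\lambda$, up to a bounded residual. By (8), $\zeta(2\lambda)-2\zeta(\lambda)$ is bounded. The second equation of (9) then shows that $\sqrt{2\lambda}-2\sqrt\lambda$ is bounded for $\lambda\ge1$, which is false. $\square$

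### D.2 Proof of Theorem 4(b)

We claim that there is $\gamma\in(0,1]$, depending only on $\mathcal D$, such that for every $f\in\mathcal D$ and every point $u$,

$$f(u+h)=f(u)+df(u;h)+O(\|h\|^{1+\gamma}).\tag{10}$$

For $C^2$ maps this holds with $\gamma=1$. The same is true for semidefinite projections, which are strongly semismooth [24].

For each of the finitely many remaining maps, consider the largest norm of the remainder over $\|h\|\le t$. This is a definable function of $(u,t)$, and it is $o(t)$ for each $u$. By piecewise uniform asymptotics in polynomially bounded structures [13, Section 4], for each $u$ it either vanishes for small $t$ or is asymptotic to $c(u)t^\rho$, with $\rho$ in a fixed finite set. Every exponent that occurs exceeds $1$, which proves (10).

Now let $G$ be a function of one variable that is regular over $\mathcal D$. Let $\zeta$ be a cluster point of $(z(t)-z(0))/t$ as $t\downarrow0$. Then $\zeta=d\sigma(\bar u;W\zeta+U)$, so (10) gives $H(z(0)+t\zeta,t)=O(t^{1+\gamma})$. By (8),

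$$G(t)=G(0)+t\,(C\zeta+D)+O(t^{1+\gamma})\qquad\text{as }t\downarrow0.$$

This excludes $G(x)=|x|^{1+r}$ for $0<r<\gamma$. $\square$
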